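\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\allowdisplaybreaks
\newcommand{\SSp}{\mathcal{S}}
\newcommand{\QSp}{\mathbb{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\df}{\coloneqq}
\newcommand{\transp}{^{\mathsf{T}}}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\spr}{spr}

\begin{document}

\title{An Exact Criterion for Self-Tuning Sensor Scheduling
over Unknown Lossy Networks with Fading Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
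\maketitle

\begin{abstract}
A known linear Gaussian plant is controlled through sensors that are queried
over a lossy network. The network reacts to the queries, may have a hidden
state, and is known only to belong to a given family. We determine when one
policy attains the optimal expected average LQG cost of every network in the
family. We assume a stabilizable plant with controllable noise, observed packet
losses, an irreducible visible network state, and a ratio bound on the memory
of the network. The criterion involves a stability index of the weighted
geometric means of the networks. For countable families, and for
$\sigma$-compact families of fully observed Markov networks, such a policy
exists if and only if every mean of finitely many members has index less than
one. A covering version of the criterion holds for arbitrary families. If some
mean has index greater than one, every policy has infinite cost on some member.
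For fully observed Markov networks the index has a finite spectral formula. For
a static network, one policy is optimal throughout the stabilizable region of
loss rates exactly when that region is logarithmically convex.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{controller} that shares a network with its sensors must
decide which sensor to query, and the right decision depends on statistics of
the network that are seldom available in advance. One would like to learn them
during operation and pay nothing for this in the long run. When the plant is
unstable, the expected cost is governed by rare, long outages, and the data
gathered in such an outage need not resemble the true statistics. This paper
determines when learning is nevertheless free. We first review what has been
done for known and for unknown networks.

\subsubsection*{Known networks}
Sinopoli et al.\ \cite{Sinopoli} showed that Kalman filtering with lost
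measurements has a critical loss rate. It was computed for a broad class of
plants in \cite{MoSinopoli}, and in general by Park and Sahai \cite{ParkSahai},
who identified the role of eigenvalues whose quotient is a root of unity.
Prescribed random schedules are treated in \cite{Marelli}. For independent
plants whose sensors transmit local estimates, \cite{WuDing} gives a sufficient
condition for a stabilizing schedule to exist, and \cite{Liu} gives an exact
one for shared Markov channels.

Hmedi, Carroll and Arapostathis \cite{HCA}, building on \cite{WuAra}, study the
average cost LQG problem for a general plant, raw measurements, and a Markov
network driven by the queries. They take stabilizability as a hypothesis. For a
static network they show that the set $\Lambda_s$ of stabilizable loss rates is
open. They infer in \cite[Remark~5.3]{HCA} that unknown rates can be replaced
by consistent estimates with no loss of stability or of average performance.

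\subsubsection*{Unknown networks}
Policies that are optimal for every model in a class are classical for finite
controlled Markov chains \cite{Mandl,KumarBecker}, and exist for certain
non-Markov classes with bounded rewards \cite{RyabkoHutter}. In remote
estimation, \cite{WuRen} learns when to transmit over one channel with an
unknown loss rate. Leong, Quevedo and Liu \cite{Leong} use bandit algorithms to
choose among unknown Bernoulli channels, and state that the expected error
stays bounded whenever the best channel is good enough. These works, like
\cite{HCA}, suggest that it suffices for each candidate network to be
stabilizable.

That condition is not sufficient, and we find the correct one. To networks
$p_1,\dots,p_m$ and weights $w_1,\dots,w_m$ we attach the geometric mean
$p_1^{w_1}\cdots p_m^{w_m}$ of their path probabilities, \emph{without
normalizing it}, and a stability index $\chi(w)$. A single network is
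stabilizable exactly when its index is less than one. The following results
hold for a known plant under Assumption~\ref{A1}, which allows the networks of
\cite{HCA} as well as networks with hidden states.
\begin{itemize}
\item A countable family, or a $\sigma$-compact family of fully observed Markov
networks, admits a policy that is optimal for all its members if and only if
$\chi(w)<1$ for all finitely supported $w$. An arbitrary family admits one if
and only if it is covered by an increasing sequence of compact families whose
geometric means all have index less than one (Theorem~\ref{Tmain}).
\item If some policy keeps $|X_t|^2$ uniformly integrable under each network of
a family, then another policy is optimal for all of them
(Corollary~\ref{Cui}).
\item For a compact family, $\chi$ determines which continuous profiles of
mean-square growth rates are achievable. If $\chi(w)>1$ for some $w$, every
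policy has infinite cost on some member (Theorem~\ref{Tgrowth}).
\item For fully observed Markov networks, $\chi$ is a max--min of finitely many
spectral radii, with no restriction on the spectrum of the plant
(Theorem~\ref{Tspec}).
\item For a static network, one policy is optimal on all of $\Lambda_s$ if and
only if $\Lambda_s$ is logarithmically convex. Otherwise $\Lambda_s$ contains
arbitrarily close pairs that no policy stabilizes together
(Theorem~\ref{Tstatic}). For the expected cost, this decides when the
performance predicted in \cite[Remark~5.3]{HCA} is attainable.
\end{itemize}

The proofs borrow several ideas. Unnormalized geometric means are familiar from
hypothesis testing \cite{Chernoff}. Satisfying many constraints by responding
to their weighted averages is Blackwell's method \cite{Blackwell}, which we
implement with exponential weights \cite{CBL}. Testing controllers in turn
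comes from switching adaptive control \cite{FuBarmish}, and the preference for
models with low cost from \cite{KumarBecker}. Our use of concavity and of a
lower bound on the covariance follows \cite{WuAra,HCA}.

Section~\ref{S2} sets up the model. Section~\ref{S3} introduces the index and
treats stabilization, and Section~\ref{S4} treats optimality. Section~\ref{S5}
evaluates the criterion for Markov and static networks, and Section~\ref{S6}
concludes.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm,
$\spr$ for the spectral radius, and $\preceq$ for the semidefinite order. The
symbol $\one$ denotes an indicator or a vector of ones. For a covariance matrix
$\Sigma$ we put $V(\Sigma)\df1+\|\Sigma\|$. We use $\log0=-\infty$ and
$e^{-\infty}=0$.

\section{Plant, Sensor, and Network Model}\label{S2}
The plant has state $X_t\in\mathbb{R}^d$ and obeys
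\begin{equation*}
X_{t+1}=AX_t+BU_t+DW_t\,,\qquad X_0\sim\mathcal{N}(x,\Sigma)\,,
\end{equation*}
where the $W_t$ are i.i.d.\ standard Gaussian vectors independent of $X_0$. At
time $t$ the controller sees a network state $S_t\in\SSp=\{1,\dots,N\}$, and
chooses $U_t$ and a query $Q_t$ from a finite set $\QSp$. It then observes
$S_{t+1}$ and a bit $\gamma_{t+1}$. If $\gamma_{t+1}=1$, it also receives
\begin{equation*}
Y_{t+1}=C_{Q_t,S_t}X_{t+1}+F_{Q_t,S_t}W_{t+1}\,.
\end{equation*}
As in \cite{HCA}, $F_{q,s}F_{q,s}\transp\succ0$ and $DF_{q,s}\transp=0$. The
running cost is
\begin{equation*}
\mathcal{R}_t\df\mathcal{R}_{\mathsf{net}}(S_t,Q_t)
+X_t\transp RX_t+U_t\transp MU_t\,,
\qquad \mathcal{R}_{\mathsf{net}}\ge0\,,\quad R,M\succ0\,.
\end{equation*}
All these data are known. Only the law of $(S_t,\gamma_t)$ is unknown.

A \emph{string} of length $n$ is a sequence
$\omega=(s_0;q_0,s_1,\gamma_1;\dots;q_{n-1},s_n,\gamma_n)$, and $\omega_t$
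denotes the string realized up to time $t$. If $\omega'$ starts in the state
where $\omega$ ends, $\omega\omega'$ is their concatenation. A \emph{network}
is a function $p\ge0$ on strings that equals $1$ on strings of length zero and
satisfies $\sum_{s',\gamma}p(\omega;q,s',\gamma)=p(\omega)$ for all $\omega$
and $q$. Given $\omega_t=\omega$, $Q_t=q$, and all the randomness of the plant
and the controller, the pair $(S_{t+1},\gamma_{t+1})$ has law
$p(\omega;q,\cdot,\cdot)/p(\omega)$. The following is in force throughout.

\begin{assumption}\label{A1}
\begin{itemize}
\item[(i)] $(A,B)$ is stabilizable and $(A,D)$ is controllable.
\item[(ii)] (Fading memory.) For each network $p$ there is $\kappa<\infty$ with
\begin{equation}\label{Emix}
\kappa^{-1}p(\omega)p(\omega')\le p(\omega\omega')\le\kappa\,p(\omega)p(\omega')
\end{equation}
whenever $\omega\omega'$ is defined. The least such constant is $\kappa(p)$.
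\item[(iii)] For each network $p$, the directed graph of pairs $(s,s')$ with
$\min_q\sum_\gamma p(s;q,s',\gamma)>0$ is strongly connected.
\end{itemize}
\end{assumption}

We call $p$ a \emph{Markov network} if
$p(\omega)=\prod_{t<n}p(s_{t+1},\gamma_{t+1}\,|\,s_t,q_t)$ for a stochastic
kernel, so that its state is fully observed. Then $\kappa(p)=1$. This includes
the model of \cite{HCA}, and (iii) is the irreducibility hypothesis used there.

The network may also have a hidden component with finitely many values $z$, and
a kernel $p(s',z',\gamma\,|\,s,z,q)$ whose support does not depend on $z$. A
change in the initial value of $z$ then changes the probability of any string
by a bounded factor, which gives \eqref{Emix}. An example is a bank of on--off
Markov channels with positive transition probabilities, each seen only when it
is used.

A policy $v$ chooses $(Q_t,U_t)$ as a function of the initial data
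$(x,s,\Sigma)$, the observations so far, and an independent random seed. Define
\begin{equation*}
J_p^v(x,s,\Sigma)\df\limsup_{T\to\infty}\frac1T\,
\Exp^v_{p,x,s,\Sigma}\sum_{t<T}\mathcal{R}_t\,,\qquad
J_p^*(x,s,\Sigma)\df\inf_vJ_p^v(x,s,\Sigma)\,.
\end{equation*}
The network $p$ is \emph{stabilizable} if $J_p^*$ is finite for some initial
data.

\begin{definition}
A policy $v$ is \emph{self-tuning} for a family $\Theta$ of networks if
$J_p^v=J_p^*<\infty$ for all $p\in\Theta$ and all initial data.
\end{definition}

Networks carry the topology of pointwise convergence, which is metrizable. For
Markov networks it is the Euclidean topology of the kernel. A \emph{compact
family} is a compact set of networks on which $\kappa(\cdot)$ is bounded, and
$\kappa$ then denotes a bound.

\subsection{Reduction to a scheduling problem}
A \emph{schedule} is a map $\sigma$ from strings to queries. Let
$\Omega_n(\sigma,s)$ be the set of strings of length $n$ that start at $s$ and
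whose queries follow $\sigma$. Once $X_0$, the noise and the seed are fixed,
any policy acts as a schedule. Hence, as far as the law of $\omega_n$ is
concerned, \emph{a policy is a mixture of schedules, with a mixing law that
does not depend on $p$.}

If $p(\eta)>0$, we write $\Exp^\sigma_{p,\eta}$ for expectation over the string
that follows $\eta$, with the clock and the schedule restarted. If $\eta$ ends
at $s$, then \eqref{Emix} gives, for $\varphi\ge0$,
\begin{equation}\label{Etransfer}
\kappa^{-1}\Exp^\sigma_{p,s}\varphi(\omega_n)\le
\Exp^\sigma_{p,\eta}\varphi(\omega_n)\le
\kappa\,\Exp^\sigma_{p,s}\varphi(\omega_n)\,.
\end{equation}

The policy and the network contribute to the joint likelihood only through
observed quantities. Thus, as in \cite{WuAra,HCA}, the conditional law of $X_t$
is Gaussian, and its mean $\widehat X_t$ and covariance $\widehat\Pi_t$ are
given by the Kalman filter, which does not involve $p$. We have
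$\widehat\Pi_t=\cT_{\omega_t}(\Sigma)$. Each step of $\cT_\omega$ applies
$\Sigma\mapsto A\Sigma A\transp+DD\transp$, followed by a measurement update if
the packet arrived. The map $\cT_\omega$ is nondecreasing and concave
\cite[Lemmas~1--2]{Gupta}.

Let $\Pi\succ0$ solve the algebraic Riccati equation for $(A,B,R,M)$, and set
\begin{gather*}
\widetilde M\df M+B\transp\Pi B\,,\qquad K\df\widetilde M^{-1}B\transp\Pi A\,,
\qquad c_\circ\df\trace(\Pi DD\transp)\,,\\
\widetilde\Pi\df R-\Pi+A\transp\Pi A=K\transp\widetilde MK\,,\qquad
c_t\df\mathcal{R}_{\mathsf{net}}(S_t,Q_t)+\trace(\widetilde\Pi\widehat\Pi_t)\,.
\end{gather*}
Let $f_n(\Sigma)\df\sum_{t<n}c_t$, where the covariances are computed along
$\omega_n$ starting from $\Sigma$. For a fixed string, $f_n$ is nonnegative,
nondecreasing and concave.

\begin{lemma}\label{Lsep}
Every policy satisfies
$J_p^v(x,s,\Sigma)\ge c_\circ+\limsup_T\frac1T\Exp f_T(\Sigma)$, with equality
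if $U_t=-K\widehat X_t$.
\end{lemma}

\begin{IEEEproof}
When the expected running costs are finite, completing the square gives
\begin{multline}\label{Esquare}
\Exp\sum_{t<T}\mathcal{R}_t+\Exp X_T\transp\Pi X_T
=\Exp X_0\transp\Pi X_0+Tc_\circ+\Exp f_T(\Sigma)\\
+\Exp\sum_{t<T}\bigl|\widetilde M^{1/2}(U_t+K\widehat X_t)\bigr|^2.
\end{multline}
If $J_p^v<\infty$, then $\sum_{t\le2T}\Exp|X_t|^2=O(T)$, so
$\Exp|X_{T'}|^2=O(\sqrt T)$ for some $T'\in[T,T+\sqrt T]$. Using
\eqref{Esquare} at $T'$ and $f_T\le f_{T'}$ proves the inequality. For
$U_t=-K\widehat X_t$ the reverse inequality is immediate from \eqref{Esquare}.
\end{IEEEproof}

\subsection{Unobserved directions}
For a string $\omega$ of length $n$, let
\begin{equation*}
\cK(\omega)\df\{y\in\mathbb{R}^d\colon C_{q_{t-1},s_{t-1}}A^ty=0
\text{ for all }1\le t\le n\text{ with }\gamma_t=1\}\,.
\end{equation*}
Let $P_\omega$ be the orthogonal projection onto $\cK(\omega)$, and put
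\begin{equation*}
\Gamma(\omega)\df A^nP_\omega(A^n)\transp\,,\qquad
G(\omega)\df\|\Gamma(\omega)\|=\|A^nP_\omega\|^2.
\end{equation*}
Thus $G(\omega)$ is the largest squared gain of an initial error that no
received packet reveals.

\begin{lemma}\label{Lcov}
There are constants $h_n\ge1$ and $\varepsilon_\circ>0$ such that the following
hold for every string $\omega$ of length $n$.
\begin{itemize}
\item[(a)] $G(\omega\omega')\le G(\omega)G(\omega')$.
\item[(b)] $V(\cT_\omega(\Sigma))\le G(\omega)V(\Sigma)+h_n$.
\item[(c)] If the range of $\Sigma$ lies in $\cK(\omega)$, then
$\cT_\omega(\Sigma)=\cT_\omega(0)+A^n\Sigma(A^n)\transp$. In particular,
$\cT_\omega(I)\succeq\cT_\omega(0)+\Gamma(\omega)$.
\item[(d)] If $n\ge d$, then $\cT_\omega(\Sigma)\succeq\varepsilon_\circ I$.
\item[(e)] Along $\omega$, with $\widehat\Pi_0=\Sigma$,
\begin{align}
\trace(\Pi\widehat\Pi_n)+\sum_{t<n}\trace(R\widehat\Pi_t)
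&\le\trace(\Pi\Sigma)+nc_\circ+f_n(\Sigma)\,,\label{Ecoer}\\
\|R^{-1}\|^{-1}\sum_{t<n}G(\omega_t)&\le\trace\Pi+f_n(I)-f_n(0)\,.\label{Egap}
\end{align}
\end{itemize}
\end{lemma}

\begin{IEEEproof}
If $y\in\cK(\omega\omega')$, then $y\in\cK(\omega)$ and $A^ny\in\cK(\omega')$.
This gives (a).

For (b) and (c), fix $\omega$ and take zero mean and zero control. The received
measurements form a vector $Y=OX_0+\text{noise}$ with $\ker O=\cK(\omega)$. The
estimator $A^nO^\dagger Y$ of $X_n$ has error $A^nP_\omega X_0$ plus an
independent term whose covariance depends only on $\omega$. The Kalman filter
does at least as well, and there are finitely many strings of length $n$, so
(b) holds. If $X_0\in\cK(\omega)$ almost surely, then $Y$ does not involve
$X_0$, which gives the identity in (c). The inequality follows from
$I\succeq P_\omega$.

Part (d) is essentially \cite[Lemma~3.1]{HCA}. Since the measurement noise is
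nonsingular, an update does not change the range of a covariance matrix. After
$d$ steps from $0$, that range is therefore the controllable subspace of
$(A,D)$, which is $\mathbb{R}^d$. Now use monotonicity and the finiteness of
the set of strings of length $d$.

For \eqref{Ecoer}, take the trace of
$\widehat\Pi_{t+1}\preceq A\widehat\Pi_tA\transp+DD\transp$ against $\Pi$, use
$A\transp\Pi A=\Pi-R+\widetilde\Pi$, and sum. The same computation with
$\Gamma(\omega_{t+1})\preceq A\Gamma(\omega_t)A\transp$ gives
\begin{equation*}
\sum_{t<n}\trace\bigl(R\Gamma(\omega_t)\bigr)\le
\trace\Pi+\sum_{t<n}\trace\bigl(\widetilde\Pi\Gamma(\omega_t)\bigr)\,.
\end{equation*}
By (c), the last sum is at most $f_n(I)-f_n(0)$.
\end{IEEEproof}

We also use, without further comment, that $c_t$ and $V(\widehat\Pi_{t+1})$ are
bounded by a constant times $V(\widehat\Pi_t)$.

\section{Geometric Means and Simultaneous Stabilization}\label{S3}

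\subsection{The stability index}

\begin{definition}
Let $w$ be a Borel probability measure on a compact family. Set
\begin{equation*}
p_w(\omega)\df\exp\int\log p(\omega)\,w(dp)\,,\qquad
g_n(w)\df\max_{s\in\SSp}\,\min_\sigma
\sum_{\omega\in\Omega_n(\sigma,s)}p_w(\omega)G(\omega)\,.
\end{equation*}
The \emph{index} of $w$ is $\chi(w)\df\lim_ng_n(w)^{1/n}$. For a point mass at
$p$ we write $g_n(p)$ and $\chi(p)$.
\end{definition}

To see that the limit exists, note that $\kappa(\cdot)$ is lower
semicontinuous, and let $\kappa_w\df\exp\int\log\kappa(p)\,w(dp)$. Then
$p_w(\omega\omega')\le\kappa_wp_w(\omega)p_w(\omega')$. Concatenating schedules
and using Lemma~\ref{Lcov}(a) gives $g_{n+m}\le\kappa_wg_ng_m$. By Fekete's
lemma the limit exists, and
\begin{equation}\label{Efekete}
\chi(w)=\inf_{n\ge1}\bigl(\kappa_wg_n(w)\bigr)^{1/n}.
\end{equation}

For a policy $v$, put
\begin{equation*}
e^v_t(p)\df\sum_{s\in\SSp}\Exp^v_{p,0,s,I}\,G(\omega_t)\,.
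\end{equation*}

\begin{lemma}\label{Lholder}
The function $e_t^v$ is continuous. For all $a_1,\dots,a_T\ge0$,
\begin{equation*}
\sum_{t=1}^Ta_tg_t(w)\le\exp\int\log\Bigl(\sum_{t=1}^Ta_te^v_t(p)\Bigr)\,w(dp)\,.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Since $v$ is a mixture of schedules,
$e_t^v(p)=\sum_\omega\pi(\omega)G(\omega)p(\omega)$. Here the sum is over
strings of length $t$, and $\pi(\omega)$ is the probability that the random
schedule agrees with $\omega$. For the same reason,
$g_t(w)\le\sum_\omega\pi(\omega)G(\omega)p_w(\omega)$. It remains to apply
\begin{equation*}
\sum_i\exp\int\log\varphi_i\,dw\le\exp\int\log\Bigl(\sum_i\varphi_i\Bigr)dw\,,
\end{equation*}
which holds for finitely many bounded $\varphi_i\ge0$. Indeed, if the right
side vanishes, so does each term on the left. Otherwise divide by it and apply
Jensen's inequality to each $\varphi_i/\sum_j\varphi_j$.
\end{IEEEproof}

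\subsection{One schedule for a whole family}
The next lemma shows that geometric means are the only obstruction. Its
schedule forms a tempered posterior on the family and, in each block, uses the
best schedule for the corresponding geometric mean. For a continuous function
$r>0$ on a compact family, write $r_w\df\exp\int\log r\,dw$.

\begin{lemma}\label{Lminimax}
Let $\Theta$ be a compact family, and suppose that $\chi(w)<r_w$ for every
probability measure $w$ on $\Theta$. Then there are $n_0$ and a schedule
$\sigma_0$ such that
\begin{equation}\label{Edrift}
\Exp^{\sigma_0}_{p,\eta}V\bigl(\cT_{\omega_{n_0}}(\Sigma)\bigr)
\le\tfrac14r(p)^{n_0}V(\Sigma)+h_{n_0}
\end{equation}
for all $p\in\Theta$, all $\Sigma$, and all $\eta$ with $p(\eta)>0$.
\end{lemma}

\begin{IEEEproof}
By \eqref{Etransfer} and Lemma~\ref{Lcov}(b), it suffices to achieve
\begin{equation}\label{Egoal}
\kappa\sum_{\omega\in\Omega_{n_0}(\sigma_0,s)}r(p)^{-n_0}p(\omega)G(\omega)
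\le\tfrac14\qquad\forall\,p\in\Theta\,,\ s\in\SSp\,.
\end{equation}
We use only the continuity of $p\mapsto p(\omega)$ and the upper bound in
\eqref{Emix}. Both survive when $p(\omega)$ is multiplied by $r(p)^{-n}$ for
strings of length $n$, and this divides $\chi(w)$ by $r_w$. So we may take
$r\equiv1$.

Define $g_n^\delta$ like $g_n$, with $p(\omega)+\delta$ in place of
$p(\omega)$. It is continuous on the weakly compact set of probability measures
on $\Theta$, and it decreases to $g_n$ as $\delta\downarrow0$. Hence the sets
$\{w\colon\kappa g_n(w)<1\}$ are open. They cover all $w$, so finitely many of
them do. Since $\kappa g_n$ is submultiplicative, a common multiple $n$ of
their indices satisfies $\kappa g_n(w)<1$ for all $w$. A second use of
compactness gives $\delta>0$ with
\begin{equation*}
\theta\df\max_w\kappa g_n^\delta(w)<1\,.
\end{equation*}
Choose $p_1,\dots,p_\nu\in\Theta$ such that each $p\in\Theta$ satisfies
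$p\le\hat p_i\df p_i+\delta$ on all strings of length $n$, for some $i$.

The schedule $\sigma_0$ runs for $k$ blocks of length $n$. Having seen the
blocks $\omega^1,\dots,\omega^{j-1}$, it forms the probability vector
\begin{equation*}
w_{j,i}\ \propto\ \prod_{l<j}\hat p_i(\omega^l)^{1/\sqrt k}\,,
\qquad i=1,\dots,\nu\,.
\end{equation*}
In block $j$ it uses a schedule attaining the minimum in $g_n^\delta(w_j)$ for
the current network state.

The numbers $y_{j,i}\df\log\hat p_i(\omega^j)$ lie in an interval whose length
$b$ does not depend on $k$. Let
$\Phi_j\df\sum_i\exp\bigl(k^{-1/2}\sum_{l\le j}y_{l,i}\bigr)$. Hoeffding's
lemma gives
\begin{equation*}
\log\frac{\Phi_j}{\Phi_{j-1}}\le\frac1{\sqrt k}\sum_iw_{j,i}y_{j,i}
+\frac{b^2}{8k}\,.
\end{equation*}
Sum over $j$, and put $b'\df\log\nu+b^2/8$ and
$\hat p_{w_j}\df\prod_i\hat p_i^{\,w_{j,i}}$. On every string and for every $i$
we obtain
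\begin{equation*}
\prod_{j=1}^k\hat p_i(\omega^j)\le
e^{b'\sqrt k}\prod_{j=1}^k\hat p_{w_j}(\omega^j)\,.
\end{equation*}
By \eqref{Emix} and Lemma~\ref{Lcov}(a), it follows that for every $p\in\Theta$
\begin{equation*}
\kappa\,p(\omega^1\cdots\omega^k)\,G(\omega^1\cdots\omega^k)\le
e^{b'\sqrt k}\prod_{j=1}^k\kappa\,\hat p_{w_j}(\omega^j)\,G(\omega^j)\,.
\end{equation*}
Sum first over $\omega^k$, then over $\omega^{k-1}$, and so on. Since $w_j$
depends only on earlier blocks, each summation contributes at most $\theta$.
The total is at most $e^{b'\sqrt k}\theta^k$, so \eqref{Egoal} holds with
$n_0=kn$ for large $k$.
\end{IEEEproof}

\begin{theorem}\label{Tgrowth}
Let $\Theta$ be a compact family and $r\colon\Theta\to[1,\infty)$ a continuous
function. There is a policy with
\begin{equation*}
\limsup_{t\to\infty}\bigl(\Exp_p|X_t|^2\bigr)^{1/t}\le r(p)
\quad\text{for all $p\in\Theta$ and all initial data}
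\end{equation*}
if and only if $\chi(w)\le r_w$ for every probability measure $w$ on $\Theta$.
In particular, if $\chi(w)>1$ for some $w$, then every policy $v$ has
$J_p^v(0,s,I)=\infty$ for some $p\in\Theta$ and $s\in\SSp$.
\end{theorem}

\begin{IEEEproof}
Let $v$ be such a policy. By Lemma~\ref{Lcov}(c),
$e_t^v(p)\le\sum_s\Exp^v_{p,0,s,I}|X_t|^2$. Also $e_t^v\le N\|A\|^{2t}$. So
Lemma~\ref{Lholder} and the reverse Fatou lemma give
\begin{equation*}
\log\chi(w)\le\int\limsup_{t\to\infty}\frac1t\log e_t^v(p)\,w(dp)\le\log r_w\,.
\end{equation*}

Conversely, apply Lemma~\ref{Lminimax} to $r_i\df(1+1/i)r$. Since $r_i\ge1$,
repeating the resulting block schedule gives
$\Exp_{p,\eta}V(\widehat\Pi_t)\le b_ir_i(p)^tV(\Sigma)$ for all $t$, with
$b_i\ge1$ independent of $p$, $\eta$ and $\Sigma$. Use these schedules in
successive stages, of such lengths that $\sum_{l\le i}\log b_l$ is negligible
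compared with the starting time of stage $i$. Then
$\limsup_t(\Exp_pV(\widehat\Pi_t))^{1/t}\le r(p)$. With $U_t=-K\widehat X_t$,
identity \eqref{Esquare} transfers this bound to $\Exp_p|X_t|^2$.

For the last claim take $r\equiv1$, and note that a finite average cost forces
$\Exp_p|X_t|^2=O(t)$.
\end{IEEEproof}

\section{Self-Tuning Policies}\label{S4}

\subsection{Structure of the cost for a fixed network}
Define
\begin{equation*}
m_n(p)\df\inf\bigl\{\Exp^\sigma_{p,\eta}f_n(0)\colon
\sigma\text{ a schedule},\ p(\eta)>0\bigr\}\,.
\end{equation*}
Resetting the covariance to zero can only lower the later costs, so $m_n$ is
superadditive. Therefore
\begin{equation*}
\varrho(p)\df\lim_{n\to\infty}\frac{m_n(p)}n=\sup_{n\ge1}\frac{m_n(p)}n
\in[0,\infty]
\end{equation*}
exists. By Lemma~\ref{Lsep},
\begin{equation}\label{Elower}
J_p^*\ge c_\circ+\varrho(p)\quad\text{for all initial data.}
\end{equation}

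\begin{lemma}\label{Lknown}
Suppose that $\varrho(p)<\infty$. Then the following hold.
\begin{itemize}
\item[(a)] $\chi(p)<1$.
\item[(b)] For $u,b>0$, let $Z_n\df f_n(uI)+bV(\cT_{\omega_n}(uI))$. Then
\begin{equation*}
\liminf_{n\to\infty}\,\max_s\,\min_\sigma\,
\Exp^\sigma_{p,s}\bigl(Z_n/n-\varrho(p)\bigr)^+=0\,.
\end{equation*}
\item[(c)] On any compact family containing $p$, the function $\varrho$ is
lower semicontinuous at $p$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
We drop $p$ from the notation and first establish two estimates.

Cut a string of length $n$ into blocks of length $l$. Then $f_n(0)$ is at least
the sum of the costs of the complete blocks, each computed from zero
covariance. These costs are bounded and have conditional means at least $m_l$.
The sum of their conditionally centered versions has $L^2$ norm $O(\sqrt n)$.
Letting $n\to\infty$ and then $l\to\infty$ gives
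\begin{equation}\label{Elln}
\lim_{n\to\infty}\,\sup_{\eta,\sigma}\,
\Exp^\sigma_\eta\bigl(\varrho-f_n(0)/n\bigr)^+=0\,.
\end{equation}

Next we claim that, for every $n$ and $s$, there are a string $\eta_s$ ending
at $s$ and a schedule $\sigma_s$ such that, for each fixed $u$,
\begin{equation}\label{Eforget}
\Exp^{\sigma_s}_{\eta_s}f_n(uI)\le m_n+o(n)\,.
\end{equation}
Take $\eta$ and $\sigma$ within $1$ of the infimum defining $m_{n+d+N}$. The
graph in Assumption~\ref{A1}(iii) has a walk of some length $l\in[d,d+N)$ from
the last state of $\eta$ to $s$. By \eqref{Etransfer}, the event $S_l=s$ has
probability at least a constant $\vartheta>0$ that does not depend on $n$,
$\eta$ or $\sigma$. At time $l$ the covariance dominates $\varepsilon_\circ I$.
Compute the cost of the next $n$ steps from $\varepsilon_\circ I$. Its
conditional mean given $\omega_l$ is always at least $m_n$, and its mean is at
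most $m_{n+d+N}+1$. Hence some continuation $\eta_s=\eta\omega_l$ of positive
probability ends at $s$ and satisfies, with $\sigma_s$ the remainder of
$\sigma$,
\begin{equation*}
\Exp^{\sigma_s}_{\eta_s}f_n(\varepsilon_\circ I)-m_n\le
\vartheta^{-1}(m_{n+d+N}+1-m_n)=o(n)\,.
\end{equation*}
The function $u\mapsto\Exp^{\sigma_s}_{\eta_s}f_n(uI)-m_n$ is nonnegative,
nondecreasing and concave on $[0,\infty)$. Its value at $u$ is thus at most
$\max\{1,u/\varepsilon_\circ\}$ times its value at $\varepsilon_\circ$. This
proves \eqref{Eforget}.

(a) By \eqref{Egap} and \eqref{Eforget},
$\sum_{t<n}\Exp^{\sigma_s}_{\eta_s}G(\omega_t)=o(n)$ for each $s$. By
\eqref{Etransfer}, $\sum_{t<n}g_t(p)=o(n)$. So $\kappa(p)g_t(p)<1$ for some
$t\ge1$, and \eqref{Efekete} applies.

(b) By \eqref{Ecoer} and \eqref{Eforget}, there is $n'\in[n-\sqrt n,n)$ with
$\sum_s\Exp^{\sigma_s}_{\eta_s}V(\cT_{\omega_{n'}}(uI))=O(\sqrt n)$. Thus
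$\Exp^{\sigma_s}_{\eta_s}Z_{n'}\le n'\varrho+o(n')$. Since
$Z_{n'}\ge f_{n'}(0)$, the negative part of $Z_{n'}/n'-\varrho$ tends to zero
in mean by \eqref{Elln}. So its positive part does too, and \eqref{Etransfer}
finishes the argument.

(c) For $p'$ in the family, \eqref{Etransfer} gives
\begin{equation*}
\varrho(p')\ge\frac{m_n(p')}n\ge\varrho(p)-\kappa\max_{s,\sigma}\,
\Exp^\sigma_{p',s}\bigl(\varrho(p)-f_n(0)/n\bigr)^+.
\end{equation*}
The maximum is continuous in $p'$. By \eqref{Elln} it is arbitrarily small at
$p'=p$ when $n$ is large.
\end{IEEEproof}

\subsection{Testing schedules safely}
We now combine the schedule of Lemma~\ref{Lminimax} with nearly optimal
schedules that may be destabilizing on the wrong network. The construction does
not identify the network. It only checks whether each candidate delivers the
cost it promises.

\begin{lemma}\label{Ltrial}
Let $\Theta$ be a compact family with $\chi(w)<1$ for every probability measure
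$w$ on $\Theta$, and let $\varepsilon>0$. There are $b\ge1$ and $\theta<1$, and
for each initial covariance $\Sigma$ a schedule, such that
\begin{equation}\label{Etrial}
\Exp_{p,\eta}f_T(\Sigma)\le T\bigl(\varrho(p)+\varepsilon\bigr)+bV(\Sigma)\,,
\qquad
\Exp_{p,\eta}V(\widehat\Pi_T)\le b\bigl(1+\theta^TV(\Sigma)\bigr)
\end{equation}
for all $T$, all $p\in\Theta$, and all $\eta$ with $p(\eta)>0$. Moreover,
$\varrho$ is bounded on $\Theta$.
\end{lemma}

\begin{IEEEproof}
We may assume $\varepsilon<1$.

\emph{Step 1: recovery.}
Take $n_0$ and $\sigma_0$ from Lemma~\ref{Lminimax} with $r\equiv1$, and let
$V_0\df4h_{n_0}$. A \emph{recovery} repeats $\sigma_0$ in blocks of length
$n_0$ until the first block boundary $\tau\ge0$ at which $V\le V_0$. By
\eqref{Edrift}, a block that starts with $V>V_0$ at least halves $V$ in mean.
So, with $\theta\df2^{-1/n_0}$, a recovery from $\Sigma$ satisfies
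\begin{equation}\label{Erec}
\Exp_{p,\eta}\bigl[V(\widehat\Pi_t)\one\{t\le\tau\}\bigr]\le
b_0\theta^tV(\Sigma)\,.
\end{equation}
Its expected total cost is therefore at most $b_*V(\Sigma)$. If instead
$\sigma_0$ is repeated forever, starting with $V\le V_0$, then $\Exp c_t$ and
$\Exp V(\widehat\Pi_t)$ stay below a constant $\bar c$. In particular,
$\varrho\le\bar c$ on $\Theta$. The constants $b_0$, $b_*$ and $\bar c$ do not
depend on $p$, $\eta$ or $\varepsilon$.

\emph{Step 2: candidates.}
Let $Z_n$ be as in Lemma~\ref{Lknown}(b) with $u=V_0$ and $b=b_*$, and put
$\varepsilon'\df(1-2^{-\varepsilon})/2$. Given $\tilde p\in\Theta$, set
$\ell\df\varrho(\tilde p)+\varepsilon$. Parts (b) and (c) of
Lemma~\ref{Lknown} and Markov's inequality provide $n\ge1$, a schedule
$\sigma$, and a neighborhood of $\tilde p$ on which
\begin{equation}\label{Ecand}
\ell\le\varrho(p)+2\varepsilon\,,\qquad
\kappa\max_s\Prob^\sigma_{p,s}(Z_n>n\ell)\le\varepsilon'\,.
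\end{equation}
Finitely many of these neighborhoods cover $\Theta$. List the corresponding
\emph{candidates} $(n_j,\sigma_j,\ell_j)$, $j\ge1$, in nondecreasing order of
$\ell_j$. Let $\bar n$ be the largest of these $n_j$.

\emph{Step 3: the schedule.}
A \emph{trial} of candidate $j$ starts with $V\le V_0$ and follows $\sigma_j$
for $n_j$ steps. It stops early if the next step would bring its accumulated
cost above $n_j\ell_j$. Its \emph{charge} is its accumulated cost plus $b_*$
times the final value of $V$. The trial \emph{succeeds} if it lasts $n_j$ steps
and its charge is at most $n_j\ell_j$. Otherwise it \emph{fails}. By
\eqref{Ecoer} and $\ell_j\le\bar c+1$, the charge and all values of $V$ during
the trial are at most $b_1n_j$, with $b_1$ independent of $\varepsilon$.

The schedule begins with a recovery, and then alternates trials and recoveries.
Each trial uses the first candidate that has not been discarded. Let $\nu_j^+$
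and $\nu_j^-$ count the successes and failures of candidate $j$. It is
discarded as soon as
\begin{equation*}
\nu_j^->\varepsilon\nu_j^++\log_2(1/\varepsilon)\,.
\end{equation*}
If no candidate is left after a recovery, $\sigma_0$ is repeated forever.

\emph{Step 4: the cost.}
Fix $p\in\Theta$ and a candidate $j^*$ that satisfies \eqref{Ecand} at $p$. By
monotonicity and \eqref{Etransfer}, each of its trials fails with conditional
probability at most $\varepsilon'$. Since $2\varepsilon'+2^{-\varepsilon}=1$,
the process $2^{\nu_{j^*}^--\varepsilon\nu_{j^*}^+}$ is a nonnegative
supermartingale starting at $1$. So the event $E$ that $j^*$ is ever discarded
has probability at most $\varepsilon$.

The expected cost of a trial and of the recovery after it is at most the
expected charge of the trial. Count only the trials that start before time $T$.
Then
\begin{equation*}
\sum_jn_j\nu_j^+\le T+\bar n\,,\qquad
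\nu_j^-\le\varepsilon\nu_j^++\log_2(1/\varepsilon)+1\,.
\end{equation*}
The failed trials therefore have total charge at most $b_1\varepsilon T$ plus a
constant. Off $E$, only candidates $j\le j^*$ are used. So the successful
trials have total charge at most
\begin{equation*}
(T+\bar n)\bigl(\varrho(p)+2\varepsilon+(\bar c+1)\one_E\bigr)\,.
\end{equation*}
The final repetition of $\sigma_0$ occurs only on $E$, and adds at most
$\varepsilon\bar cT$ in mean. The first recovery adds at most $b_*V(\Sigma)$.
This proves the first bound in \eqref{Etrial} with
$(3+b_1+2\bar c)\varepsilon$ in place of $\varepsilon$. As the factor does not
depend on $\varepsilon$, this suffices.

For the second bound, $V\le b_1\bar n$ during trials, and the final repetition
of $\sigma_0$ contributes at most $\bar c$. At most one recovery of positive
length begins at any given time, and all except the first begin with
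$V\le b_1\bar n$. Summing \eqref{Erec} over their starting times bounds their
contribution by $b_0\theta^TV(\Sigma)+b_0b_1\bar n/(1-\theta)$.
\end{IEEEproof}

\subsection{The criterion}

\begin{theorem}\label{Tmain}
Under Assumption~\ref{A1}, the following are equivalent for any nonempty family
$\Theta$ of networks.
\begin{itemize}
\item[(a)] There is a self-tuning policy for $\Theta$.
\item[(b)] Some policy $v$ satisfies $\frac1T\sum_{t=1}^Te_t^v(p)\to0$ for
every $p\in\Theta$.
\item[(c)] There are compact families $\Theta_1\subset\Theta_2\subset\cdots$
whose union contains $\Theta$, such that $\chi(w)<1$ for every $i$ and every
probability measure $w$ on $\Theta_i$.
\end{itemize}
If $\Theta$ is countable, or is a $\sigma$-compact set of Markov networks, they
are also equivalent to:
\begin{itemize}
\item[(d)] $\chi(w)<1$ for every finitely supported probability measure $w$ on
$\Theta$.
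\end{itemize}
In the Markov case it suffices to test measures with at most $2N^2|\QSp|+1$
atoms.
\end{theorem}

\begin{IEEEproof}
(c)$\Rightarrow$(a). Use $U_t=-K\widehat X_t$. In stage $i$, run the schedule
of Lemma~\ref{Ltrial} for $\Theta_i$, $\varepsilon=1/i$, and the current
covariance. Denote its constants by $b_i$ and $\theta_i$. Choose the stage
lengths $T_i$ so that
\begin{equation*}
b_i\theta_i^{T_i}\le1\,,\qquad T_i\ge i\,(b_1+\dots+b_{i+1})^2.
\end{equation*}
Let $p\in\Theta_{i_0}$, and let $u_i$ be the mean of $V$ at the start of stage
$i$. The stages before $i_0$ last a fixed finite time, so their cost and
$u_{i_0}$ are finite. For $i\ge i_0$, \eqref{Etrial} gives
$u_{i+1}\le b_i+u_i$. Hence, for $T$ in stage $i$,
\begin{equation*}
\sum_{l=i_0}^ib_lu_l\le(1+u_{i_0})(b_1+\dots+b_i)^2=o(T)\,.
\end{equation*}
Adding the first bound of \eqref{Etrial} over the stages gives
$\limsup_T\frac1T\Exp_pf_T(\Sigma)\le\varrho(p)<\infty$. By Lemma~\ref{Lsep}
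and \eqref{Elower}, the policy is optimal for $p$.

Apply this to a single network, and combine it with \eqref{Elower} and
Lemma~\ref{Lknown}(a). We find that
\begin{equation}\label{Esingle}
p\text{ is stabilizable}\iff\chi(p)<1\,,\qquad
\text{and then }J_p^*\equiv c_\circ+\varrho(p)\,.
\end{equation}

(a)$\Rightarrow$(b). Let $v$ be self-tuning and $p\in\Theta$. Start from
$(0,s,I)$. By Lemma~\ref{Lsep} and \eqref{Esingle},
$\Exp f_T(I)\le T\varrho(p)+o(T)$. Along the same random string,
$\Exp f_T(0)\ge m_T(p)=T\varrho(p)-o(T)$. Now (b) follows from \eqref{Egap}.

(b)$\Rightarrow$(c). Let $\Theta_i$ consist of all networks $p$ with the
following three properties. First, $\kappa(p)\le i$. Second, the graph in
Assumption~\ref{A1}(iii) remains strongly connected when ``$>0$'' is replaced
by ``$\ge1/i$''. Third,
\begin{equation*}
\frac{\kappa(p)}T\sum_{t=1}^Te_t^v(p)\le\frac12\qquad\forall\,T\ge i\,.
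\end{equation*}
These conditions are closed in a product of copies of $[0,1]$, because
$\kappa(\cdot)$ is lower semicontinuous and $e_t^v$ is continuous and
nonnegative. So the $\Theta_i$ are compact families. They increase, and they
cover $\Theta$. For $w$ on $\Theta_i$, Lemma~\ref{Lholder} gives
$\frac1i\sum_{t=1}^i\kappa_wg_t(w)\le\frac12$. Thus $\chi(w)<1$ by
\eqref{Efekete}.

(c)$\Rightarrow$(d). A finite subset of $\Theta$ lies in some $\Theta_i$.

(d)$\Rightarrow$(c). If $\Theta$ is countable, exhaust it by finite sets. In
the Markov case, exhaust it by compact sets $\Theta_i\subset\Theta$, and let
$w$ be a probability measure on $\Theta_i$. Then $p_w(\omega)$ is a product of
entries of the kernel
\begin{equation}\label{Ekernel}
p_w(s',\gamma\,|\,s,q)\df\exp\int\log p(s',\gamma\,|\,s,q)\,w(dp)\,.
\end{equation}
Consider the entries at which this kernel is positive. There are at most
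$2N^2|\QSp|$ of them. The vector of logarithms of these entries of $p$ is
$w$-integrable, so its mean lies in the convex hull of its finite values. By
Carath\'eodory's theorem, some $w'$ on $\Theta_i$ with at most $2N^2|\QSp|+1$
atoms gives the same mean. Then $p_w\le p_{w'}$, and so
$\chi(w)\le\chi(w')<1$.
\end{IEEEproof}

The next corollary needs no hypothesis on the size or the topology of the
family.

\begin{corollary}\label{Cui}
Suppose that one policy makes $\{|X_t|^2\}_{t\ge0}$ uniformly integrable for
each $p\in\Theta$ and each choice of initial data. Then there is a self-tuning
policy for $\Theta$.
\end{corollary}

\begin{IEEEproof}
Fix $p$ and start from $(0,s,I)$. The variables $\|\widehat\Pi_t\|$ are
dominated by conditional expectations of $|X_t|^2$, and
$G(\omega_t)\le\|\widehat\Pi_t\|$. So both sequences are uniformly integrable.
By Theorem~\ref{Tmain}(b), it suffices to show that $G(\omega_t)\to0$ in
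probability.

Let $k\df\lfloor t/d\rfloor\ge1$ and suppose $G(\omega_t)>0$. Take a unit
vector $y\in\cK(\omega_t)$ such that $y_j\df A^jy$ satisfies
$|y_t|^2=G(\omega_t)$. Applying Lemma~\ref{Lcov}(c),(d) on successive blocks of
length $d$ gives
\begin{equation*}
\widehat\Pi_t\succeq\varepsilon_\circ
\Bigl(\sum_{j=1}^k|y_{jd}|^{-2}\Bigr)y_ty_t\transp\,.
\end{equation*}
Since $|y_{jd}|^2\le G(\omega_{jd})$, the inequality between the harmonic and
arithmetic means yields
\begin{equation*}
G(\omega_t)\le\frac{\|\widehat\Pi_t\|}{\varepsilon_\circ k^2}
\sum_{j=1}^kG(\omega_{jd})\,.
\end{equation*}
By the Cauchy--Schwarz inequality, $\Exp\sqrt{G(\omega_t)}=O(k^{-1/2})$.
\end{IEEEproof}

\section{Markov Networks and Unknown Loss Rates}\label{S5}
We now evaluate the index for Markov networks. The formula combines the
eigenvalue cycles of \cite{ParkSahai} with the multiplicative dynamic
programming of \cite{HowardMatheson}. Spectral radii of loss matrices also
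appear in \cite{Marelli,Liu}.

Choose $L\ge1$ so that no quotient of two distinct nonzero eigenvalues of $A^L$
is a root of unity. A common multiple of the orders of the roots of unity that
are quotients of eigenvalues of $A$ will do. Let $\mathcal{E}$ be the set of
complex eigenvectors $\xi$ of $A^L$ with nonzero eigenvalue, and write the
modulus of that eigenvalue as $a_\xi^L$, with $a_\xi>0$.

For $\xi\in\mathcal{E}$ and $\phi\colon\mathbb{Z}_L\times\SSp\to\QSp$, define a
matrix $H_w^{\xi,\phi}$ indexed by $\mathbb{Z}_L\times\SSp$. Its entry from
$(j,s)$ to $(j+1,s')$ is
\begin{equation*}
p_w(s',0\,|\,s,q)+p_w(s',1\,|\,s,q)\,\one\{C_{q,s}A^{j+1}\xi=0\}\,,
\qquad q=\phi(j,s)\,,
\end{equation*}
with $p_w$ as in \eqref{Ekernel}. Its other entries are zero. Only finitely
many pairs $(a_\xi,H_w^{\xi,\phi})$ occur, since $\xi$ enters the matrix
through a pattern of zeros.

We need the following theorem of Schmidt \cite{Schmidt}. Let $z_1,\dots,z_l$ be
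nonzero complex numbers such that no $z_i/z_j$ with $i\ne j$ is a root of
unity. Let $P_1,\dots,P_l$ be nonzero polynomials with
$\sum_i(1+\deg P_i)\le d$. Then the number of integers $n$ with
$\sum_iP_i(n)z_i^n=0$ is bounded in terms of $d$ alone.

\begin{theorem}\label{Tspec}
If $w$ is a probability measure on a compact family of Markov networks, then
\begin{equation}\label{Espec}
\chi(w)=\max_{\xi\in\mathcal{E}}\,a_\xi^2\,\min_\phi\,
\spr\bigl(H_w^{\xi,\phi}\bigr)\,,
\end{equation}
where an empty maximum is zero.
\end{theorem}

\begin{IEEEproof}
Denote the right side by $\chi_*$, and call $p_w(\omega)$ the weight of
$\omega$. The kernel \eqref{Ekernel} is substochastic by Jensen's inequality.

\emph{Lower bound.}
Fix $\xi$, and let $\cM y\df\min_\phi H_w^{\xi,\phi}y$. The minimum is
coordinatewise, and it is attained by a single $\phi$. By dynamic programming,
$(\cM^n\one)(j,s)$ is the least total weight, over schedules, of the strings of
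length $n$ from $s$ for which $A^j\xi$ lies in the complexification of
$\cK(\omega)$. On such strings $G(\omega)\ge b\,a_\xi^{2n}$ for a constant
$b>0$. Hence $g_n(w)\ge b\,a_\xi^{2n}\max\cM^n\one$.

Suppose that $\max\cM^n\one<r^n$. For small $\delta>0$, the monotone map
$\cM_\delta y\df\cM y+\delta y$ also satisfies $\cM_\delta^n\one\le r^n\one$.
The vector $y\df\min_{0\le i<n}r^{-i}\cM_\delta^i\one$ is then positive, and
$\cM y\le\cM_\delta y\le ry$. So $\spr(H_w^{\xi,\phi})\le r$ for some $\phi$.
This shows that $\max\cM^n\one\ge\min_\phi\spr(H_w^{\xi,\phi})^n$, and
therefore $\chi(w)\ge\chi_*$.

\emph{Upper bound.}
For $y\in\mathbb{R}^d$ let $a(y)\df\limsup_i|A^iy|^{1/i}$. This is zero or the
modulus of an eigenvalue of $A$. We build a schedule in phases. A phase that
starts at time $t$ selects $y\in A^t\cK(\omega_t)$ with $a(y)$ maximal. If
$a(y)=0$, the remaining queries are arbitrary. Otherwise the complex span of
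$\{A^{Li}y\}_{i\ge0}$ contains some $\xi\in\mathcal{E}$ with $a_\xi=a(y)$. Take
$\phi$ minimizing in \eqref{Espec} for this $\xi$, and query
$\phi(i\bmod L,S_{t+i})$ at time $t+i$. The phase ends when a packet arrives
for which $C_{q,s}A^{i+1}y\ne0$. This lowers the dimension of $\cK$, so there
are at most $d$ phases with $a(y)>0$.

Suppose that a row $c$ of some $C_{q,s}$ satisfies $cA^{j+1}\xi\ne0$. The
sequence $i\mapsto cA^{j+1}A^{Li}y$ is not eventually zero, since otherwise the
same would be true with $\xi$ in place of $y$. For $i\ge d$ it has the form in
Schmidt's theorem. Hence
\begin{equation*}
C_{q,s}A^{i+1}\xi\ne0\implies C_{q,s}A^{i+1}y\ne0\qquad\text{for all $q,s$,}
\end{equation*}
except for a set of indices $i$ whose size is bounded independently of $y$. The
total weight of the strings on which a phase survives $m$ steps is thus at most
a row sum of a product of $m$ matrices. All but a bounded number of them equal
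$H_w^{\xi,\phi}$, and the others are substochastic. For $r>\chi_*$ this weight
is at most $b_r(r/a_\xi^2)^m$, uniformly in $y$. After enlarging $b_r$, the
same bound holds for a phase that ends at step $m$.

Now consider the strings of length $n$ on which the maximum of $a(\cdot)$ over
$\cK(\omega)$ equals a given $a>0$. All their phases have $a_\xi\ge a$. Summing
over the phase lengths shows that their total weight is $O(n^d(r/a^2)^n)$. On
these strings, $\cK(\omega)$ lies in the sum of the generalized eigenspaces
with eigenvalues of modulus at most $a$, so $G(\omega)=O(n^{2d}a^{2n})$. If
$a=0$, then $G(\omega)=0$ for $n\ge d$. Therefore $g_n(w)=O(n^{3d}r^n)$, and
$\chi(w)\le\chi_*$.
\end{IEEEproof}

\subsection{Static networks}
Let $N=1$, so that a Markov network is a vector $\lambda\in[0,1)^{\QSp}$ of
loss rates. Let $\Lambda_s$ be the set of stabilizable vectors. For vectors
$\lambda^i$ with weights $w_i>0$, put
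\begin{equation*}
\bar\lambda_q\df\prod_i(\lambda_q^i)^{w_i}\,,\qquad
\bar\mu_q\df\prod_i(1-\lambda_q^i)^{w_i}\,.
\end{equation*}
Then $\bar\lambda_q+\bar\mu_q\le1$, and \eqref{Espec} becomes
\begin{equation}\label{Estatic}
\chi(w)=\max_{\xi\in\mathcal{E}}\,a_\xi^2\prod_{j=1}^L
\Bigl(\min_{q\in\QSp}\,\bigl[\bar\lambda_q+
\bar\mu_q\one\{C_qA^j\xi=0\}\bigr]\Bigr)^{1/L}.
\end{equation}
By \eqref{Esingle}, $\Lambda_s=\{\lambda\colon\chi(\lambda)<1\}$. In
particular, $\Lambda_s$ is relatively open and is preserved when rates are
lowered, as found in \cite{HCA}. We call it \emph{logarithmically convex} if
$\{\log\lambda\colon\lambda\in\Lambda_s,\ \lambda>0\}$ is convex, with
logarithms taken coordinatewise.

\begin{theorem}\label{Tstatic}
Suppose that $\Lambda_s\ne\varnothing$. There is a self-tuning policy for
$\Lambda_s$ if and only if $\Lambda_s$ is logarithmically convex. If it is not,
then it contains pairs $\lambda^+,\lambda^-$ at arbitrarily small distance such
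that every policy has infinite cost for at least one of the two, starting from
$X_0\sim\mathcal{N}(0,I)$.
\end{theorem}

\begin{IEEEproof}
Suppose that $\Lambda_s$ is logarithmically convex, and take finitely many
$\lambda^i\in\Lambda_s$. By openness, each is dominated by a positive vector of
$\Lambda_s$. Hence $\bar\lambda\in\Lambda_s$, and \eqref{Estatic} gives
$\chi(w)\le\chi(\bar\lambda)<1$. Since $\Lambda_s$ is $\sigma$-compact,
Theorem~\ref{Tmain}(d) applies.

Suppose now that it is not. Let $I_\xi$ be the set of $j\in\{1,\dots,L\}$ with
$C_qA^j\xi\ne0$ for some $q$. If $I_\xi=\varnothing$, then $a_\xi<1$, because
$\Lambda_s\ne\varnothing$. Some $I_\xi$ is nonempty, since otherwise
$\Lambda_s$ would be the whole cube. For $y\in\mathbb{R}^{\QSp}$ define
\begin{equation*}
\psi(y)\df\max_{\xi\colon I_\xi\ne\varnothing}\,\frac1{|I_\xi|}
\Bigl(2L\log a_\xi+\sum_{j\in I_\xi}\ \min_{q\colon C_qA^j\xi\ne0}y_q\Bigr)\,.
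\end{equation*}
This function is continuous and piecewise linear, and
$\psi(y+t\one)=\psi(y)+t$. For $y<0$, \eqref{Estatic} shows that
$e^y\in\Lambda_s$ if and only if $\psi(y)<0$, and that
$\log\chi(e^y)\ge\psi(y)/L$ when $\psi(y)\ge0$.

By nonconvexity there is a segment $y(u)$, $0\le u\le1$, of negative vectors
such that $\psi$ is negative at its ends and has a nonnegative maximum on it.
Let $u$ be the smallest maximizer. The left slope there is positive and the
right slope is not. So there is $c>0$ such that, for small $\delta>0$,
\begin{equation*}
\psi(y(u))-\tfrac12\bigl[\psi(y(u-\delta))+\psi(y(u+\delta))\bigr]=2c\delta\,.
\end{equation*}
Put $z^\pm\df y(u\pm\delta)-[\psi(y(u\pm\delta))+c\delta]\one$. Then
$\psi(z^\pm)=-c\delta$, while the midpoint $z$ of $z^+$ and $z^-$ has
$\psi(z)=c\delta$. Both $z^\pm$ are within $O(\delta)$ of the negative vector
$y(u)-\psi(y(u))\one$. Thus $\lambda^\pm\df e^{z^\pm}$ belong to $\Lambda_s$
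and are at distance $O(\delta)$.

For equal weights, $\bar\lambda=e^z$ and
$\bar\lambda_q+\bar\mu_q=1-O(\delta^2)$. By \eqref{Estatic},
\begin{equation*}
\chi(w)\ge\bigl(1-O(\delta^2)\bigr)\chi(e^z)\ge
\bigl(1-O(\delta^2)\bigr)e^{c\delta/L}>1
\end{equation*}
for small $\delta$. Theorem~\ref{Tgrowth} completes the proof.
\end{IEEEproof}

\subsection{Examples}

\begin{example}[Diagonal plants]
Let $A=\operatorname{diag}(a_1,\dots,a_d)$ with $a_i>1$, and let sensor $i$
measure coordinate $i$. Then $\Lambda_s=\prod_i[0,a_i^{-2})$, and one policy is
optimal on this whole set. This covers the diagonal systems of \cite{HCA}. In
contrast, take $A=\operatorname{diag}(4,3,2)$, $C_1=(1,1,0)$ and $C_2=(1,0,1)$.
Both sensors are again indispensable, but
\begin{equation*}
\Lambda_s=\bigl\{\lambda_1<\tfrac19,\ \lambda_2<\tfrac14,\
\min(\lambda_1,\lambda_2)<\tfrac1{16}\bigr\}
\end{equation*}
is not logarithmically convex, so no policy has finite cost on all of it.
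\end{example}

\begin{example}[Three regimes]\label{Xswap}
Take a scalar plant with $A=a>1$ and two sensors with $C_1=C_2=1$. Let
$\Theta=\{(\alpha,\beta),(\beta,\alpha)\}$, where $0<\alpha<\beta<1$ and
$a^2\alpha<1$. Both networks are stabilizable, and
$\max_w\chi(w)=a^2\sqrt{\alpha\beta}$. If this number is less than one, a
self-tuning policy exists. If it exceeds one, as for $a=2$, $\alpha=0.1$ and
$\beta=0.9$, every policy has infinite cost on one of the networks.

The second conclusion can be checked directly. Under any policy, the
probabilities of losing the first $t$ packets in the two networks have
geometric mean at least $(\alpha\beta)^{t/2}$. This observation also applies to
the model of \cite{Leong} and contradicts Theorem~2 of that preprint, whose
proof treats the reception probability as independent of the current
covariance.

If $a^2\sqrt{\alpha\beta}=1$, no policy is self-tuning, but both costs can be
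made finite. Query the sensor that is better in the currently likelier network.
Let $\ell$ be the larger of the two likelihoods and $\bar\ell$ their geometric
mean. A loss replaces $\bar\ell$ by $\bar\ell/a^2$, and $\ell$ by at most
$\max(\alpha\ell,\bar\ell)$. After $j$ further losses, the larger likelihood is
therefore at most $a^{-2j}\max\{(a^2\alpha)^j\ell,\,a^2\bar\ell\}$. Over the
strings of length $u$ that follow this schedule, $\ell$ sums to at most $2$ and
$\bar\ell$ sums to $\theta^u$, where
$\theta=\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}<1$. Decompose according
to the time $u$ of the last reception, with $u=0$ if there was none. Since then
$\widehat\Pi_t=O(a^{2(t-u)})$, in either network
\begin{equation*}
\Exp\,\widehat\Pi_t\le b\sum_{u=0}^t
\bigl(2(a^2\alpha)^{t-u}+a^2\theta^u\bigr)
\end{equation*}
for a constant $b$. This is bounded in $t$, and Lemma~\ref{Lsep} gives finite
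cost.
\end{example}

\begin{example}[A sensor that measures nothing]
Add to Example~\ref{Xswap} a third sensor with $C_3=0$, whose loss rate is
$\zeta$ in the first network and $1-\zeta$ in the second. For weights
$(u,1-u)$, the index becomes the minimum of its former value and
\begin{equation*}
a^2\bigl(\zeta^u(1-\zeta)^{1-u}+\zeta^{1-u}(1-\zeta)^u\bigr)\,.
\end{equation*}
The former value is less than one near $u=0$ and $u=1$. As $\zeta\to0$, the new
term tends to zero uniformly on compact subsets of $(0,1)$. For small $\zeta$
there is therefore a self-tuning policy. So a query that carries no information
about the plant can turn an unavoidable infinite cost into the optimal one. The
mass missing from $p_w$ accounts for this effect.
\end{example}

\section{Conclusion}\label{S6}
Under Assumption~\ref{A1}, the unnormalized geometric means of a family of
networks decide whether sensor scheduling can be made self-tuning. For a
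compact family, ignorance of the network costs nothing in the long run if all
these means have index below one, and it forces an infinite cost on some member
if one of them has index above one. For Markov networks the index has a
spectral formula, and for the full stabilizable region of a static network the
criterion is logarithmic convexity.

Some questions remain. When the largest index equals one, we have not
characterized the families on which the cost can be kept finite.
Example~\ref{Xswap} shows that this can be possible when self-tuning is not.
For networks with a hidden state the index is given by the limit
\eqref{Efekete}, and we have no finite formula. Finally, the construction in
Section~\ref{S4} comes with no bound on its speed of convergence or its
computational cost.

\end{document}
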